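# Watching a faster evader with old information: Sharp limits on delay and sampling in the two-pursuer detection game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pursuers of unit speed, each with a sensing disk of radius $R$, try to keep an evader of speed $\mu>1$ detected in the plane. Rubio and Ruiz proved that the value of this game is a geometric escape time $U$, and asked whether delayed or sampled information suffices to approach it. We determine how far the information can be reduced, for deterministic strategies and a known initial state with $U>0$. Put $\lambda=1+R/U$. The value is still $U$ if at each time $t$ the pursuers know the evader's path only up to time $t/\lambda$, and $N$ looks at its position secure $U-R\lambda^{-N}/(\mu-1)$. At the ties and folds of the game, $\lambda$ cannot be improved in either statement. For every information schedule we compute the largest loss over all states. For a delay or sampling period $\delta\le R/\mu$ it equals $\delta/(\mu-1)$. No such bound holds for three identical pursuers. For every $\mu>1$ we construct three-pursuer states at which instantaneous reaction keeps detection for a fixed time, while every positive delay allows an escape by a time that can be made arbitrarily small. At these states the game has no value.

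**Keywords:** pursuit–evasion games, multiple pursuers, information delay, sampled feedback, existence of value

## 1. Introduction

A mobile sensor records an intruder as long as the intruder is in range, but the record may reach the controller late, or only at a few instants. Against a faster intruder, each interval without fresh data seems to cost the team something. It is then natural to ask whether these costs accumulate, and how old the data may be before anything is lost.

We study these questions for the game of Rubio and Ruiz [1]. Two pursuers of unit speed carry sensing disks of radius $R$, and an evader of speed $\mu>1$ wants to get outside both. Let $D(T)$ be the distance from the evader's initial position to the set of points at distance at least $R+T$ from both initial pursuer positions. By [1], the value under full information is
$$
U=\inf\{T\ge0:\ D(T)<\mu T\}.
$$
The general pursuer strategy in [1] comes from a viability theorem and may use the evader's current heading.

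Two kinds of states need special attention. At a *tie*, the evader starts on the line through the pursuers, and $U$ exceeds the time that one pursuer secures alone. At a *fold*, $D(T)-\mu T$ touches zero at a positive time before $U$, and the value is discontinuous.

**Main result.** Put $\lambda=1+R/U$, which is always at least $\mu$.

> *For every $\mu>1$ and every initial state with $U>0$, the value remains $U$ when the pursuers, at each time $t$, know the evader's path only up to time $t/\lambda$. At ties and folds no smaller fraction of the elapsed time suffices, and the loss with $N$ looks at the evader has exact order $\lambda^{-N}$ (Theorems 1 and 4).*

Throughout, strategies are deterministic, the initial state is known, and the pursuers share their information.

**Related work.** Surveillance games of degree go back to Lewin and Breakwell [2]. Braun et al. [3] give partial results for two pursuers and a turn-limited evader, and Ruiz [4] uses sampled feedback to verify the value of a game with one conic sensor. The general theory of positional strategies is developed in [5].

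Chernous'ko [6] reduced games with delayed information to games with full information. Melikyan and Chernous'ko [7, 8] studied intermittent observation and minimal sets of observation times. For one *faster* pursuer it is classical that running to the last observed position suffices for capture [9], and logarithmically many samples achieve a given capture radius [10]; see also [11]. Our geometric sequence of looks adapts that idea, and for one pursuer the adaptation is elementary. The difficulty here is that two slower pursuers must keep the evader in a nonconvex set at every instant.

The closest work is [1], and several ideas come from it. These are mirror-symmetric pursuer motions, an angle identity at folds [1, Section 7.6], and the comparison of a blind opening with a game of smaller radius [1, Lemma 6]. Our sampled rule is a relative of the heuristic rules simulated there. The example in [1, Remark 4] is an instance of our lower bound for one look.

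**Contributions.**

1. *A constructive rule.* A finite waypoint rule works at every state. With a fixed delay or sampling period $\delta$, the loss is at most $\delta/(\mu-1)$. This answers the first open problem of [1] and gives a discrete-time rule with an error bound, as sought in the third.
2. *Matching lower bounds.* We find the exact worst-case loss of every information schedule and of every number of looks. We also find the optimal lag and convergence rate at each tie and fold.
3. *Failure for three pursuers.* Both the tolerance to delay and the equality of the two values in [1, Theorem 3] fail when a third identical pursuer is added.

| Result | Domain | Content |
|---|---|---|
| Theorem 1 | Every state with $U>0$ | Guarantees under lag, sampling, and $N$ looks |
| Theorem 2 | Worst case over states | Exact loss of each schedule and of $N$ looks |
| Theorem 3 | Evader at depth at least $(\mu+1)\delta$ in a disk | Exact value under delay $\delta$ |
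| Theorem 4 | Ties and folds | The constant $\lambda$ is optimal |
| Theorem 5 | Certain three-pursuer states | No value; the loss does not vanish with the delay |

**How the proofs fit together.** We replace the discontinuous function $U$ by a continuous one, the sensing radius required for a given horizon. We then show that two fictitious pursuers of speed $\lambda$ can shrink this radius linearly to zero. They resemble the two cutters of Isaacs [12], with a range constraint at all intermediate times. The real pursuers retrace their paths at unit speed, and therefore need only old information. The lower bounds use two escape points that call for different pursuer headings.

**Organization.** Section 2 defines the values, and Section 3 studies the required radius. Sections 4 and 5 prove the guarantees and the lower bounds. Section 6 treats three pursuers, Section 7 gives examples, and Section 8 concludes. Two technical estimates are deferred to the appendices.

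## 2. Problem formulation

### 2.1 Dynamics and payoff

The positions $P_i,E\in\mathbb R^2$ obey
$$
\dot P_i=u_i,\qquad \dot E=\mu e,\qquad \|u_i\|=\|e\|=1,
$$
with measurable controls and initial positions $P_i^0,E^0$. The pursuers maximize, and the evader minimizes,
$$
t_f=\inf\{t\ge0:\ \|E(t)-P_i(t)\|>R\text{ for all }i\}.
$$
There are two pursuers except in Section 6 and Appendix B. Write $\mathbb D(X,r)$ for the closed disk with center $X$ and radius $r$, and put
$$
B=\frac R{\mu-1},\qquad m=\mu^2-1.
$$
Using two straight segments, a player of speed $w$ can reach any point within distance $wt$ in time exactly $t$. A pair $P'$ is *within $r$* of a pair $P$ if $\|P_i'-P_i\|\le r$ for both $i$.

### 2.2 Strategies and values

An *information schedule* is a nondecreasing function $\sigma$ with $0\le\sigma(t)\le t$. A *$\sigma$-strategy* maps evader controls to pursuer controls so that, for every $t$, inputs that agree almost everywhere on $[0,\sigma(t)]$ give outputs that agree almost everywhere on $[0,t]$. A strategy *secures* $T$ if $t_f\ge T$ against every evader control. Let $V_\sigma$ be the supremum of the times secured by $\sigma$-strategies.

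The schedule $\sigma(t)=t$ gives the value $V_P$ of [1]. A delay $\delta$ corresponds to $\sigma(t)=(t-\delta)_+$. Sampling with period $\delta$ corresponds to $\sigma(t)=k\delta$ on $(k\delta,(k+1)\delta]$.

In an *$N$-look strategy* the pursuers look at the evader at most $N$ times, the first time being $0$. At each look they learn its whole past path, choose a strictly later time for the next look, and fix their controls until then. Denote the corresponding supremum by $V^{(N)}$.

Finally, $V_E$ is the infimum, over nonanticipative evader strategies in the sense of Elliott and Kalton [13], of the supremum of $t_f$ over pursuer controls.

We use one result of [1], its elementary Proposition 1: *for two pursuers $U\le B$, and for every $\varepsilon>0$ some constant heading escapes by $U+\varepsilon$ against all pursuer controls.* Thus all the two-pursuer values above are at most $U$.

### 2.3 The required radius

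For a pair $P=(P_1,P_2)$, a point $E$, and $T\ge0$, define
$$
G(P,E,T)=\max_{Y\in\mathbb D(E,\mu T)}\Big[\min_i\|Y-P_i\|-\frac{\|Y-E\|}{\mu}\Big].\tag{1}
$$
This function is continuous, and
$$
G(P,E,T)\le\rho\iff \mathbb D(E,\mu t)\subset\bigcup_i\mathbb D(P_i,\rho+t)\quad\text{for all }t\in[0,T].\tag{2}
$$
We call the maximizers in (1) *contacts*, and write $d=\min_i\|E-P_i\|$.

**Proposition 1 (Elementary bounds).** *We have*
$$
(\mu-1)T\le G(P,E,T)\le d+(\mu-1)T.\tag{3}
$$
*If $U>0$, then $G(P^0,E^0,U)=R$, and some contact lies at distance $\mu U$ from $E^0$. In particular, $U=B$ when the evader starts at a pursuer.*

*Proof.* The upper bound is the triangle inequality. For the lower bound, take $Y=E+\mu Te$, where $e$ is a unit vector with $e\cdot(E-P_i)\ge0$ for both $i$.

For $0<t<U$, the inequality $D(t)\ge\mu t$ gives the inclusion in (2) with $\rho=R$. By continuity, $G(P^0,E^0,U)\le R$. If $D(T)<\mu T$, the bracket in (1) exceeds $R$ at some $Y$ with $\|Y-E^0\|<\mu T$, and necessarily $\|Y-E^0\|>\mu U$. Let such $T$ decrease to $U$ and take a limit point of these $Y$. ∎

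## 3. Trading motion for sensing radius

### 3.1 Contacts

Call $(P,E,T)$ *cooperative* if the upper bound in (3) is strict. This is an open condition. Choose coordinates with
$$
P_1=(-a,0),\qquad P_2=(a,0),\qquad E=(x,y).
$$
A cooperative triple has $a>0$ and $|x|<\mu T$. Otherwise one pursuer would be nearest to all of $\mathbb D(E,\mu T)$, which gives equality in (3).

For a contact $Q\ne E$, put
$$
\tau=\frac{\|Q-E\|}\mu,\qquad r=G+\tau,\qquad f=\frac{Q-E}{\mu\tau},\qquad n^i=\frac{Q-P_i}{\|Q-P_i\|},\qquad n=n^1.
$$
Subscripts $j,k$ will distinguish contacts.

**Lemma 1 (Contacts).** *All contacts of a cooperative triple lie on the bisector $\{0\}\times\mathbb R$. For each contact $Q\ne E$ there are $\gamma\ge1$ and $\beta^1,\beta^2>0$ such that*
$$
\frac\gamma\mu f=\beta^1n^1+\beta^2n^2,\qquad\beta^1+\beta^2=1,\tag{4}
$$
*and $\gamma=1$ if $\tau<T$. For two such contacts, with $A=1-n_j\cdot n_k$ and $M=1-f_j\cdot f_k$,*
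$$
r_kA=\gamma_j\tau_kM+(\gamma_j-1)(\tau_j-\tau_k).\tag{5}
$$

*Proof.* A contact off the bisector is a local maximizer, on the disk, of $\|Y-P_i\|-\|Y-E\|/\mu$ for one $i$. It is not interior, since moving away from $P_i$ increases this function. On the boundary circle, a local maximum of $\|Y-P_i\|$ equals $\|E-P_i\|+\mu T$. This forces equality in (3), a contradiction.

Along the bisector, the bracket in (1) has derivative $n_y-f_y/\mu$. If $\tau<T$, this derivative vanishes. Then $|f_x|/\mu=(\mu^{-2}-n_y^2)^{1/2}<n_x$, which gives (4) with $\gamma=1$.

If $\tau=T$, then $f_y\ne0$, and one-sided maximality gives $\gamma:=\mu n_y/f_y\ge1$. So (4) holds with real weights. Neither $n^i$ is parallel to $f$. Indeed, that would mean $n^i=f$, hence $\|E-P_i\|=r-\mu T$ and equality in (3). If $n^1$ and $n^2$ were on the same side of $f$, moving $Q$ along the circle would increase both distances. They therefore lie on opposite sides of $f$, and the weights are positive.

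Finally, $Q_k-Q_j$ is vertical, so $\mu n_j\cdot(Q_k-Q_j)=\gamma_jf_j\cdot(Q_k-Q_j)$. Substituting
$$
n_j\cdot(Q_k-Q_j)=\tau_k-\tau_j-r_kA,\qquad f_j\cdot(Q_k-Q_j)=\mu(\tau_k-\tau_j-\tau_kM)\tag{6}
$$
gives (5). ∎

### 3.2 One heading for all contacts

**Lemma 2 (Common headings).** *Let $(P,E,T)$ be cooperative with $x\ne0$, and put $v_*=1+G/T$.*

*(a) For every $\|e\|\le1$ there is $\|u\|\le1$ with $v_*(1-n\cdot u)\le\gamma(1-f\cdot e)$ at every contact.*

*(b) There is a unit vector $u$ with $(\mu-1)(1-n\cdot u)\le\gamma-1$ at every contact.*

*Proof.* (a) By convexity we may assume $\|e\|=1$. Write $u=(\cos\alpha,\sin\alpha)$ with $|\alpha|\le\pi/2$. For contact $j$, the admissible $\alpha$ form a compact interval that contains the angle of $n_j$. It suffices to show that any two of these intervals meet.

For distinct contacts we have $M>0$, because $x\neq0$. Put $\theta=A/M$. We claim that
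$$
\theta\le1,\qquad v_*\theta\le\min(\gamma_j,\gamma_k).\tag{7}
$$
If $\tau_j<T$, then (5) gives $\theta=\tau_k/(G+\tau_k)\le1/v_*$. The case $\tau_k<T$ is symmetric. If $\tau_j=\tau_k=T$, then (5) gives $v_*\theta=\gamma_j=\gamma_k$. In that case
$$
\|Q_k-Q_j\|^2=2(v_*T)^2A=2(\mu T)^2M,
$$
and $v_*\ge\mu$ by (3). This proves (7).

Define $\omega(s)=2\arcsin(\sqrt\theta\sin(s/2))$ on $[0,\pi]$, so that $1-\cos\omega(s)=\theta(1-\cos s)$. Since $\theta\le1$, the function $\omega$ is increasing and concave, with $\omega(0)=0$. Hence
$$
\angle(n_j,n_k)=\omega(\angle(f_j,f_k))\le\omega(\angle(f_j,e))+\omega(\angle(f_k,e)).
$$
Some $u$ between $n_j$ and $n_k$ therefore satisfies $\angle(n_l,u)\le\omega(\angle(f_l,e))$ for $l=j,k$. By (7), it lies in both intervals.

(b) By reflection assume $y\ge0$.

*The case $y>0$.* No contact lies below height $y$, since reflecting it in that height would increase the bracket in (1). Let $j$ be the lowest contact and take $u=n_j$. For another contact $k$, put $\Delta=\tau_k-\tau_j>0$. Then $\gamma_j=1$, so $r_kA=\tau_kM$. Since $n_j$ points upward, (6) gives $\tau_kM\le\Delta$.

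Equation (5) with the indices exchanged reads
$$
(\gamma_k-1)(\Delta+\tau_jM)=r_jA-\tau_jM=\frac{AG\Delta}{\tau_k}.
$$
Thus $\gamma_k-1\ge AG/(\tau_j+\tau_k)$. Computing $\|Q_k-Q_j\|^2$ from $P_1$ and from $E$ gives
$$
\Delta^2+2r_jr_kA=\mu^2(\Delta^2+2\tau_j\tau_kM),
$$
that is, $m\Delta^2=2\tau_kM(G-m\tau_j)$. Using $\tau_kM\le\Delta$ again, we get $m(\tau_j+\tau_k)\le2G$. Hence $\gamma_k-1\ge mA/2\ge(\mu-1)A$.

*The case $y=0$.* Take $u=(1,0)$. A contact at the origin has $n=u$. For a contact $(0,q)$ with $q\ne0$, put $s=r-a>0$ and $p=\mu\tau-|x|>0$. Testing (1) at the origin gives $p\le\mu s$. Moreover $q^2=s(2a+s)=p(2\mu\tau-p)$. Therefore
$$
2\mu^2\tau=2a\,\frac{\mu s}p+\mu\Big(p+\frac{s^2}p\Big)\ge2a+2\mu s.
$$
Since $\gamma=\mu^2\tau/r$, this says $\gamma-1\ge(\mu-1)s/r=(\mu-1)(1-n\cdot u)$. ∎

### 3.3 Finite moves

**Proposition 2 (Finite moves).** *Let $G(P,E,T)\le\rho$ and $0\le h\le T$.*

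*(a) Suppose that $v\ge1$, $(v-1)T\le\rho$, and $\|E'-E\|\le\mu h$. Then some $P'$ within $vh$ of $P$ satisfies*
$$G(P',E',T-h)\le\rho-(v-1)h.$$

*(b) Some $P'$ within $(\mu-1)h$ of $P$ satisfies*
$$G(P',E,T-h)\le\rho-(\mu-1)h.$$

*Proof.* Fix a line $L$ in which $P_1$ and $P_2$ are mirror images, and consider only pairs with this symmetry. We may assume $E\notin L$. The general case follows by translating $E$ and $E'$ slightly, increasing $\rho$ slightly, and passing to a limit.

In (a), write $E'=E+\mu he$ and put $(w,c)=(v,v-1)$. In (b), put $e=0$ and $w=c=\mu-1$. Let $g(s)$ be the minimum of $G(\cdot,E+\mu se,T-s)$ over symmetric pairs within $ws$ of $P$. The function $g(s)-\rho+cs$ is continuous and is nonpositive at $0$.

We show that its upper right derivative is nonpositive at every $s<h$ where it is positive and the evader is off $L$. The evader meets $L$ at most once, so this gives $g(h)\le\rho-ch$. Take a minimizing pair at such an $s$. In (a), positivity gives $v\le v_*=1+g(s)/(T-s)$.

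*The triple is not cooperative.* Then $G$ equals its upper bound in (3), and it suffices to decrease that bound at rate $c$. In (b), leave the pair at rest. In (a), if $d>0$, move the nearer point toward the evader at speed $v$. If $d=0$, then $v\le v_*=\mu$, and we give that point the velocity $ve$. Either way $\dot d\le\mu-v$, so the bound has derivative at most $1-v$. The other point moves symmetrically.

*The triple is cooperative.* Move $P_1$ with velocity $wu$, where $u$ comes from Lemma 2, and move $P_2$ symmetrically. For nearby times, $G$ is the maximum over the chord cut from $L$ by the evader's disk. Parametrize this chord affinely by $[-1,1]$. The bracket in (1) is then smooth in the parameter and in time. By Danskin's theorem [14], the right derivative of its maximum is the largest time derivative at a maximizer.

At a contact of height $q$ we have $\mu\dot\tau=f_y\dot q-\mu f\cdot e$. The time derivative there is
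$$
n_y\dot q-w\,n\cdot u-\dot\tau=(\gamma-1)\dot\tau+\gamma f\cdot e-w\,n\cdot u=1-\gamma(1-f\cdot e)-w\,n\cdot u.
$$
The last step holds because either $\gamma=1$, or the contact is an endpoint of the chord and $\dot\tau=-1$. Lemma 2 bounds this expression by $-c$ in both cases. ∎

## 4. Guarantees under lag and sampling

### 4.1 The waypoint rule

Call $(\delta,T)$, with $\delta\ge0$ and $T>0$, an *opening* if some pair $C$ within $\delta$ of $P^0$ satisfies $G(C,E^0,T)\le R-\delta$. Its *speed limit* is $1+(R-\delta)/T$, which is at least $\mu$ by (3).

If $U>0$, then $(0,U)$ is an opening with speed limit $\lambda$. By Proposition 2(b), every opening $(\delta,T)$ yields the openings
$$
(\delta+(\mu-1)h,\ T-h),\qquad 0\le h<T.\tag{8}
$$
Their speed limits are no smaller, because $R-\delta\ge(\mu-1)T$.

**Algorithm 1 (Waypoint rule).** The input is an opening $(\delta,T)$ with $\delta>0$, a number $v$ between $1$ and its speed limit, and sample times $0=s_0<s_1<\cdots$. Put $t_k=\delta+vs_k$, $t_{-1}=0$, and $C^{-1}=P^0$. We require $s_k\le t_{k-1}$ and $s_k\to\infty$. For $k=0,1,\dots$, up to the first $k$ with $t_k\ge T$:

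1. Choose a pair $C^k$ that minimizes $G(\cdot,E(s_k),T-s_k)$ among the pairs within $t_k-t_{k-1}$ of $C^{k-1}$.
2. During $[t_{k-1},t_k]$, move the pursuers at unit speed from $C^{k-1}$ to $C^k$.

Afterwards the pursuers use fixed headings.

**Lemma 3 (Validity of the rule).** *(i) Algorithm 1 secures $T$.*

*(ii) Let $(\delta,T)$ be any opening, and let $v$ lie between $1$ and its speed limit. If $t\le\delta+v\sigma(t)$ for all $t<T$, then $V_\sigma\ge T$.*

*Proof.* (i) Every sample time that is used is smaller than $T$. Proposition 2(a) gives, by induction,
$$
G(C^k,E(s_k),T-s_k)\le R-\delta-(v-1)s_k=R-t_k+s_k.
$$
Its hypothesis persists because this bound is at least $(v-1)(T-s_k)$. Let $t\in[t_{k-1},t_k]$ with $t\le T$. By (2), $E(t)$ is within $R-t_k+t$ of some $C_i^k$. Pursuer $i$ is within $t_k-t$ of the same point, so it detects the evader.

(ii) Apply (i) to the opening (8), with small $h>0$, the same $v$, and $s_k=k(\mu-1)h/v$. For $k\ge1$ we have $t_{k-1}=\delta+vs_k$. Hence $\sigma(t)\ge s_k$ for $t>t_{k-1}$ at every step that is used, and the rule is a $\sigma$-strategy. It secures $T-h$. Let $h\to0$. ∎

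### 4.2 The theorem

**Theorem 1 (Guarantees).** *Let $U>0$ and $\lambda=1+R/U$.*

*(i) If $0\le\varepsilon<U$ and $t\le\lambda\sigma(t)+(\mu-1)\varepsilon$ for all $t<U-\varepsilon$, then $V_\sigma\ge U-\varepsilon$. In particular, $V_\sigma=U$ for $\sigma(t)=t/\lambda$.*

*(ii) Let $\delta>0$ and $T=U-\delta/(\mu-1)>0$. The following sampled state feedback secures $T$. At each time $k\delta<T$, choose a pair that minimizes $G(\cdot,E(k\delta),T-k\delta)$ within $\delta$ of the current pair, and move there in time $\delta$.*

*(iii) For every $N\ge1$, $V^{(N)}\ge U-B\lambda^{-N}$. It suffices to observe the evader's position at $N$ times fixed at the start.*

*Proof.* By (8), $((\mu-1)\varepsilon,U-\varepsilon)$ is an opening with speed limit at least $\lambda$. Lemma 3(ii) gives (i). Lemma 3(i) with $v=1$ and $s_k=k\delta$ gives (ii).

For (iii), put $\delta=R\lambda^{-N}$ and $T=U-\delta/(\mu-1)$, which we may assume positive. Take $v=1+(R-\delta)/T\ge\lambda$ and $s_k=t_{k-1}$. Then
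$$
t_{N-1}=\delta\,\frac{v^N-1}{v-1}\ge\frac{R-\delta}{v-1}=T,
$$
so at most the samples $s_0,\dots,s_{N-1}$ are used. ∎

*Remark 1.* Against a nonanticipative evader strategy, the rule in (ii) determines a unique play, one step at a time. Hence $V_P=V_E=U$. This recovers the value identities of [1, Theorems 2 and 3] without viability theory or a partition of the state space.

## 5. Lower bounds on the loss

### 5.1 A covering condition

**Lemma 4 (Blind intervals).** *Suppose that a strategy secures $T$, and let $s\le t\le T$. Fix an evader control, and suppose that all controls agreeing with it on $[0,s]$ produce the same positions $P_i(t)$. Then*
$$
\mathbb D(E(s),\mu(t'-s))\subset\bigcup_i\mathbb D(P_i(t),R+t'-t)\qquad(t\le t'\le T),\tag{9}
$$
*and*
$$
t\le\mu s+(\mu-1)(B-T).\tag{10}
$$

*Proof.* At time $t'$ the evader can be at any point on the left of (9), and it must be detected there. Only points on the right can be detected. As in the proof of (3), two equal disks cannot cover a larger disk. Taking $t'=T$ gives $\mu(T-s)\le R+T-t$, which is (10). ∎

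### 5.2 The worst case over all states

For a schedule $\sigma$, put
$$
\varepsilon_\sigma=\min\{\varepsilon\ge0:\ t\le\mu\sigma(t)+(\mu-1)\varepsilon\ \text{ for all }0\le t<B-\varepsilon\}.
$$

**Theorem 2 (Worst-case loss).** *With maxima taken over all initial states,*
$$
\max(U-V_\sigma)=\varepsilon_\sigma,\qquad \max(U-V^{(N)})=\frac{R}{(\mu-1)\mu^N}.
$$
*Both maxima are attained when the evader starts at a pursuer. For a delay or a sampling period $\delta$, we have $\varepsilon_\sigma=\min\{\delta,R/\mu\}/(\mu-1)$.*

*Proof.* The upper bounds follow from Theorem 1, since $\lambda\ge\mu$.

If a $\sigma$-strategy secures $T$, then (10) with $s=\sigma(t)$ shows that $B-T\ge\varepsilon_\sigma$. If an $N$-look strategy secures $T$, fix any evader control. List the look times before $T$, append $T$, and apply (10) to consecutive entries. This gives $T\le(\mu^N-1)(B-T)$, that is, $B-T\ge B\mu^{-N}$. By Proposition 1, $U=B$ at the stated states.

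For the two special schedules, the supremum of $t-\mu\sigma(t)$ over $t<B-\varepsilon$ is $\min\{\delta,B-\varepsilon\}$. This gives the last formula. ∎

### 5.3 The value under a delay

Away from the sensing boundary, the whole loss comes from the first blind interval.

**Theorem 3 (Value under a delay).** *Let $\delta>0$, and suppose that the initial distance to the nearer pursuer satisfies $d+(\mu+1)\delta\le R$. Suppose that $\sigma(\delta)=0$ and $t\le\delta+\mu\sigma(t)$ for all $t$. Then*
$$
V_\sigma=\max\{T:\ (\delta,T)\text{ is an opening}\}.
$$
*In particular, at such states a delay $\delta$ and a sampling period $\delta$ give the same value.*

*Proof.* Every pair $C$ within $\delta$ of $P^0$ has $G(C,E^0,\delta)\le d+\mu\delta\le R-\delta$. So the set contains $\delta$, and by compactness its maximum exists. Lemma 3(ii) with $v=\mu$ gives the lower bound.

Conversely, let a strategy secure $T>\delta$, and let $C$ be its pair of positions at time $\delta$. The inclusion in (2), for $C$ and $\rho=R-\delta$, holds on $[0,\delta]$ by the estimate above. It holds on $[\delta,T]$ by (9) with $s=0$ and $t=\delta$. Hence $(\delta,T)$ is an opening. ∎

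### 5.4 Ties and folds

A state with $U>0$ is a *tie* if $y=0$ and $U>(R-d)/(\mu-1)$. It is a *fold* if $D(T_F)=\mu T_F$ for some $T_F\in(0,U)$. These are the minimum folds of [1].

In both cases $(P^0,E^0,U)$ is cooperative. For a fold this follows from
$$R\le G(P^0,E^0,T_F)\le d+(\mu-1)T_F.$$
Let $Q_0$ be a contact with $\tau_0=U$. There is a second contact $Q_1$. At a tie it is the mirror image of $Q_0$, with $\tau_1=U$. At a fold it has $\tau_1=T_F$. In either case (5) becomes
$$
\lambda A=\gamma_1M,\qquad A=1-n_0\cdot n_1>0,\quad M=1-f_0\cdot f_1.\tag{11}
$$

**Theorem 4 (Optimality of $\lambda$).** *Let the initial state be a tie or a fold.*

*(i) If $\sigma(t)<t/\lambda$ for even one $t\in(0,\tau_1]$, then $V_\sigma<U$. At a tie, therefore, $V_\sigma=U$ if and only if $\sigma(t)\ge t/\lambda$ on $[0,U]$.*

*(ii) There is $c>0$, depending only on the state, $R$, and $\mu$, such that for all $N\ge1$,*
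$$
c\,\lambda^{-N}\le U-V^{(N)}\le B\lambda^{-N}.
$$

*Proof of (i).* Since $\sigma$ is nondecreasing, we may assume $t<\tau_1$. Put $s=\sigma(t)$ and let the evader use the heading $f_0$. Suppose that $\sigma$-strategies secure times tending to $U$, and let $P'$ be a limit point of their positions at time $t$. Then (9) holds for $P'$ and all $t'\in[t,U]$.

*The first contact determines $P'$.* For $t'=U$, the evader's circle in (9) passes through $Q_0$ with normal $f_0$. By Lemma 1, its points near $Q_0$ lie outside $\mathbb D(P_1^0,R+U)$ on one side and outside $\mathbb D(P_2^0,R+U)$ on the other. Hence $Q_0$ belongs to both disks $\mathbb D(P_i',R+U-t)$. This forces $P_i'=P_i^0+tn_0^i$.

*The second contact is then uncovered.* The homothety with center $Q_0$ and ratio $1-s/U$ sends $E^0$ to $E(s)$ and $P_i^0$ to $P_i^0+\lambda sn_0^i$. Let $Y$ be the image of $Q_1$, and put $t'=s+(1-s/U)\tau_1\in[t,U]$. Then
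$$
\|Y-E(s)\|=\mu(t'-s),\qquad Y-P_i^0-\lambda sn_0^i=(R+t'-\lambda s)\,n_1^i.
$$
For both $i$ it follows that
$$
n_1^i\cdot(Y-P_i')=R+t'-t+(t-\lambda s)A>R+t'-t.
$$
This contradicts (9). The converse at a tie is Theorem 1(i). ∎

The upper bound in (ii) is Theorem 1(iii). The lower bound is a quantitative form of the argument above, proved in Appendix A.

*Remark 2.* At many other states, finitely many looks secure $U$ exactly. If $(\delta,U)$ is an opening with $\delta>0$, the proof of Theorem 1(iii) shows that $\mu^N\ge R/\delta$ suffices. If $(P^0,E^0,U)$ is not cooperative and $d>0$, one can take $\delta=d$. If it is cooperative with a single contact and $\gamma>1$, move both pursuers a small distance $\delta$ toward that contact. It remains the maximizer, because the derivative along the chord is nonzero there.

## 6. Three pursuers

The definitions of the values in Section 2.2 apply unchanged to three pursuers with unit speed and sensing radius $R$.

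**Theorem 5 (No value).** *For all $R>0$ and $\mu>1$ there is $t_*>0$ with the following property. For every $\eta>0$, some initial state of the three-pursuer game satisfies*
$$
V_P\ge t_*,\qquad V_E\le\eta.
$$
*At this state, $V^{(N)}\le\eta$ for every $N$, and $V_\sigma\le\eta$ whenever $\sigma(\delta)=0$ for some $\delta>0$.*

Two pursuers start at a fold, and the third closes their later exit exactly when the evader could reach it. The two contacts demand different headings from the same pursuer, from the first instant.

### 6.1 The configuration

By scaling, take $R=1$. Let $\varepsilon>0$ be small. Here and in Appendix B, constants depend only on $\mu$. Put
$$
T_F=\frac\varepsilon{2m},\qquad a=(1+T_F)\sqrt{1-\frac{1-\varepsilon}{\mu^2}},\qquad h(t)=\sqrt{(1+t)^2-a^2},\qquad Q(t)=(0,h(t)),
$$
and take
$$
P_{1,2}^0=(\mp a,0),\qquad E^0=(x_0,y_0)=Q(T_F)-\mu T_F\big(-\sqrt\varepsilon,\sqrt{1-\varepsilon}\,\big).
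$$
Let $f_t$ and $n_t$ be the unit vectors from $E^0$ and from $P_1^0$ toward $Q(t)$. Put $F(t)=\|Q(t)-E^0\|-\mu t$.

Since $h'(T_F)=\mu/\sqrt{1-\varepsilon}$, we have $F(T_F)=F'(T_F)=0$. On $[0,4T_F]$ we have $h''=-m\mu+O(\varepsilon)$, and so
$$
h(t)-y_0=\mu t+\frac\mu2\big[\varepsilon(t-2T_F)-m(t-T_F)^2\big]+O(\varepsilon^3).\tag{12}
$$
Together with $x_0=\mu T_F\sqrt\varepsilon$, this gives, for $\frac14\le s\le2$,
$$
F(\varepsilon s/m)=\frac{\mu\varepsilon^2}{2m}\Big(s-\frac12\Big)^2\,\frac{1-s}s+O(\varepsilon^3).
$$
The left side is analytic in $(\varepsilon,s)$ near $\varepsilon=0$ and has a double zero at $s=\frac12$. Its quotient by $\varepsilon^2(s-\frac12)^2$ is therefore analytic. Hence $F$ has a simple zero $T_L=(2+O(\varepsilon))T_F$, and for $T_F/2\le t\le T_L$,
$$
F(t)\ge\frac c\varepsilon(t-T_F)^2(T_L-t),\qquad \angle(f_t,(0,1))=\sqrt\varepsilon\,\frac{T_F}t\,(1+O(\varepsilon)).\tag{13}
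$$
For $j\in\{F,L\}$, abbreviate $f_j=f_{T_j}$ and $n_j=n_{T_j}$. The third pursuer starts at
$$
P_3^0=(0,\ h(T_L)+1+T_L).
$$

**Lemma 5 (Instantaneous defense).** *Let $P_1$ use the heading $n_F$ when $e\cdot f_F\ge e\cdot f_L$, and $n_L$ otherwise. Let $P_2$ mirror $P_1$ in the vertical axis, and let $P_3$ move straight down. There is $t_*>0$, depending only on $\mu$, such that this strategy secures $t_*$ for all small $\varepsilon$.*

The proof is in Appendix B.

### 6.2 Proof of Theorem 5

Lemma 5 gives $V_P\ge t_*$.

For $j\in\{F,L\}$, let the evader hold the heading $f_j$. It reaches $Q(T_j)$ at time $T_j$. At that time $\|E(t)-P_1^0\|-1-t$ vanishes, and by (13) its derivative is
$$
\mu\,n_j\cdot f_j-1=-\sqrt{m\varepsilon}\;T_F/T_j+O(\varepsilon)<0.
$$
So $P_1$ cannot detect the evader just before $T_j$. Neither can $P_3$, because the evader is below height $h(T_L)$. The evader therefore escapes before $T_j$ unless $\|Q(T_j)-P_2(T_j)\|\le1$. This requires $P_2$ to head straight for $Q(T_j)$ almost everywhere on $[0,T_j]$.

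The headings required for $j=F$ and $j=L$ are different. If the pursuers' control on some initial interval does not depend on the evader, one of $f_F,f_L$ escapes by $T_L$. Thus $V_\sigma\le T_L$ and $V^{(N)}\le T_L$.

For $V_E$, let the evader hold $f_L$ if $P_2$ heads for $Q(T_F)$ almost everywhere on some initial interval, and $f_F$ otherwise. Controls that agree on an initial interval lead to the same choice, so this strategy is nonanticipative. It escapes by $T_L$ against every pursuer control. Finally, choose $\varepsilon$ so that $T_L\le\eta$. ∎

## 7. Examples

We apply the results to two states of [1], both with $\mu=2$.

**The centered benchmark.** For $R=10$ and $(a,x,y)=(5,0,0)$, we have $U=(10+\sqrt{325})/3\approx9.343$ and $\lambda\approx2.070$. This state is a tie. The value is unchanged exactly when $\sigma(t)\ge t/\lambda\approx0.483\,t$ on $[0,U]$. Ten looks lose less than $0.007$.

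**The value jump.** For $R=1$ and $(a,x,y)=(1.1,0.2,0)$, we have $U=17/30$, although arbitrarily close states have value near $0.1$. This state is both a tie and a fold, and the exact condition is $\sigma(t)\ge17t/47$. Five looks, at times approximately $0$, $0.006$, $0.023$, $0.071$, and $0.203$, secure more than $0.56$. No finite number of looks secures $17/30$.

## 8. Conclusions and open problems

For two pursuers, the lag that costs nothing and the rate at which the loss decreases with the number of looks are governed by the same constant, $\lambda=1+R/U$. It works at every state with $U>0$ and is optimal at ties and folds. With three pursuers, an arbitrarily short delay can cost almost the whole detection time. We leave three questions open.

1. *Randomized strategies.* Our lower bounds concern deterministic strategies. How much can randomization improve the expected escape time with $N$ looks?
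2. *The boundary layer.* What is the exact delayed value when $d+(\mu+1)\delta>R$?
3. *Typical states of larger teams.* The states of Theorem 5 are specially tuned. Is the loss with $N$ looks exponentially small at almost every three-pursuer state?

## Appendix A. Proof of the lower bound in Theorem 4(ii)

Constants in this appendix depend on the state, $R$, and $\mu$, but not on $N$. Suppose that an $N$-look strategy secures $T=U-\varepsilon$, and let the evader hold the heading $f_0$. Let $b_0>0$ be a small constant, and let $t>0$ satisfy $\varepsilon\le t\le b_0$. Let $s$ be the last look time strictly before $t$, and put $\Delta_i=P_i(t)-P_i^0$. Then (9) applies.

*Test points.* Let $L'$ be the bisector of $P_1(t)$ and $P_2(t)$. For $j=0,1$, define $Y_j\in L'$ as follows.

- If $\tau_j=U$, take the intersection near $Q_j$ of $L'$ with the circle of radius $\mu(T-s)$ about $E(s)$. The unperturbed intersection is transversal because $|x|<\mu U$.
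- If $\tau_j<U$, take the orthogonal projection of $Q_j$ onto $L'$.

In both cases $Y_j-Q_j=O(t)$, and $t_j'=s+\|Y_j-E(s)\|/\mu$ lies in $[t,T]$. The point $Y_j$ is equidistant from the pursuers, so (9) gives $n_j^i\cdot(Y_j-P_i(t))\le R+t_j'-t$ for both $i$. Averaging with the weights in (4),
$$
\sum_i\beta_j^i\,(t-n_j^i\cdot\Delta_i)\le t_j'-\tau_j-\frac{\gamma_j}\mu\,f_j\cdot(Y_j-Q_j).
$$
The vector $Y_j-E(s)$ makes an angle $O(t)$ with $f_j$. Hence
$$
\frac1\mu f_j\cdot(Y_j-Q_j)=t_j'-\tau_j-s(1-f_j\cdot f_0)+O(t^2).
$$
Either $\gamma_j=1$ or $\tau_j-t_j'=\varepsilon$. Therefore
$$
\sum_i\beta_j^i\,(t-n_j^i\cdot\Delta_i)\le\gamma_js(1-f_j\cdot f_0)+O(\varepsilon+t^2).\tag{14}
$$

*One blind interval.* The terms on the left of (14) are nonnegative, and the weights are positive. So $j=0$ gives
$$
\|\Delta_i-tn_0^i\|^2\le2t\,(t-n_0^i\cdot\Delta_i)=O(t\varepsilon+t^3).
$$
Then $j=1$ gives $tA\le\gamma_1Ms+O(\sqrt{t\varepsilon}+t^{3/2})$. By (11), for some constant $C$,
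$$
s\ge\Phi(t):=\frac t\lambda\Big(1-C\sqrt{\varepsilon/t}-C\sqrt t\Big).\tag{15}
$$

*Counting looks.* Decrease $b_0$ and choose $K\ge1$ so that $C(K^{-1/2}+\sqrt{b_0})\le\frac12$. As long as $b_l\ge K\varepsilon$, define $b_{l+1}=\Phi(b_l)>0$. By (15), each interval $[b_{l+1},b_l)$ contains a look.

Since $b_{l+1}\le b_l/\lambda$, the sums of $\sqrt{b_l}$ and of $\sqrt{\varepsilon/b_l}$ over these indices are bounded by geometric series, independently of $\varepsilon$. The product of the correction factors in (15) is thus bounded below, and $b_l\ge c_0\lambda^{-l}$. At most $N-1$ looks occur at positive times, so $b_l<K\varepsilon$ for some $l\le N-1$. Hence $\varepsilon\ge(c_0/K)\lambda^{-N}$. ∎

## Appendix B. Proof of Lemma 5

Let $t\le t_*$, where $t_*$ is a small constant. Let $Z(t)=(0,H(t))$ be the upper intersection of the sensing circles of $P_1$ and $P_2$. These pursuers move upward and inward, so $H$ is increasing. The lowest point of the third disk has height
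$$b(t)=h(T_L)+T_L-t.$$
The points $E(t)$, $Z(t)$, and $(0,b(t))$ all lie within $O(t+\varepsilon)$ of $(0,1/\mu)$.

*What an escape requires.* The outward normals of the first two disks at $Z$ are
$$\nu^\pm=(\pm\sqrt m,1)/\mu+O(t+\varepsilon).$$
Suppose that the evader is undetected at time $t$. Then $W=E-Z$ satisfies $2\nu^\pm\cdot W+\|W\|^2>0$. Since $W$ is small, this implies $W_y\ge c_1\|W\|>0$ for a constant $c_1$.

If $H\ge b$, the small vector $W'=E-(0,b)$ lies in the same cone. Then $\|W'\|^2\le2W_y'$, which puts the evader in the third disk. By (13), an undetected evader therefore satisfies
$$
H(t)<b(t),\qquad f_\tau\cdot(Z(t)-E(t))<0\quad\text{for all }\tau\in[T_F/2,T_L].\tag{16}
$$

*Two estimates.* Let $u$ be the heading of $P_1$. By (13) and the switching rule,
$$
u=n_L\ \Rightarrow\ \angle(e,f_F)\ge\tfrac15\sqrt\varepsilon,\qquad u=n_F\ \Rightarrow\ \angle(e,f_L)\ge\tfrac15\sqrt\varepsilon.\tag{17}
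$$
For $t\le T_L$, put $\Delta=\int_0^t(n_t-u(s))\,ds$ and $I=n_t\cdot\Delta$. Then $Q(t)-P_1(t)=n_t+\Delta$ and $\|\Delta\|^2\le2tI$. So $\|Q(t)-P_1(t)\|^2\le1+2(1+t)I$, whereas $\|Z(t)-P_1(t)\|=1$. Both $Q(t)$ and $Z(t)$ lie on the vertical axis, at a height close to $1/\mu$ above $P_1(t)$. It follows that
$$
0\le h(t)-H(t)\le C\int_0^t(1-n_t\cdot u(s))\,ds.\tag{18}
$$
Also $1-n_t\cdot n_j\le C(t-T_j)^2$ for $j\in\{F,L\}$. We now exclude (16) on three time intervals.

*(i) The interval $0\le t\le T_F/2$.* Put $f=f_{T_F/2}$ and $\psi(t)=f\cdot(Q(t)-E^0)-\mu t$. This function is concave, and $\psi(T_F/2)=F(T_F/2)\ge c\varepsilon^2$. By (12) and (13),
$$
\psi(0)=2\mu\varepsilon T_F-\tfrac54\mu\varepsilon T_F+O(\varepsilon^3)\ge c\varepsilon^2.
$$
By (18), $h-H=O(\varepsilon^3)$. Hence $f\cdot(Z-E)\ge\psi-(h-H)>0$, contrary to (16).

*(ii) The interval $T_F/2\le t\le T_L$.* Write $u(s)=n_{j(s)}$. By (18),
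$$
f_t\cdot(Z(t)-E(t))\ge\int_0^t\Big[\frac{F(t)}t+\mu(1-f_t\cdot e(s))-C(t-T_{j(s)})^2\Big]\,ds.
$$
By (13), the first term is at least $c\,\varepsilon^{-2}(t-T_F)^2(T_L-t)$. It dominates the third term, except possibly in two cases:

- $j(s)=L$ and $|t-T_F|=O(\varepsilon^{3/2})$. Then $\angle(f_t,f_F)=O(\varepsilon)$.
- $j(s)=F$ and $T_L-t=O(\varepsilon^2)$. Then $\angle(f_t,f_L)=O(\varepsilon)$.

In both cases (17) makes the second term at least $c\varepsilon$, while the third is $O(\varepsilon^2)$. The integrand is thus always nonnegative, contrary to (16).

*(iii) The interval $T_L\le t\le t_*$.* Put
$$g=h(T_L)-H(T_L),\qquad J=\int_0^{T_L}(1-f_L\cdot e(s))\,ds.$$
Since $1-n_L\cdot n_F=O(\varepsilon^2)$, (17) and (18) give $g\le C\varepsilon J$. If $H(t)<b(t)$, then $t-T_L<g$, because $H$ is increasing. Since $f_L\cdot(Q(T_L)-E(T_L))=\mu J$, we obtain
$$
f_L\cdot(Z(t)-E(t))\ge\mu J-g-\mu(t-T_L)\ge\mu J-(1+\mu)g\ge0.
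$$
This again contradicts (16). Hence the evader is detected throughout $[0,t_*]$. ∎
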